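# The Exact Accuracy Exponent of Linear Data-driven Tracking for Analytic SISO Feedback Linearizable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven controller of Fraile, Marchi and Tabuada is linear in the output samples and never estimates the control gain. We determine how accurately any linear law can track as the sampling time $T$ tends to zero. We consider unknown single-input single-output nonlinear plants of full relative degree $n$. Their state-dependent gain lies in a known interval $[\underline\beta,\overline\beta]$ with $0<\underline\beta<\overline\beta$, and their error dynamics are analytic near zero error on a complex time strip of known half-width $a$. With noise-free measurements, the smallest worst-case asymptotic error at the sampling instants is, for every $n$,
$$\exp\Big(-(1+o(1))\sqrt{2\pi a g_1/T}\Big),\qquad g_1=\log\frac{\sqrt{\overline\beta}+\sqrt{\underline\beta}}{\sqrt{\overline\beta}-\sqrt{\underline\beta}}.$$
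The lower bound covers all linear time-varying controllers. Periodic controllers approach the exponent semiglobally, with inputs bounded uniformly in $T$. For internally stabilizing time-invariant controllers the exact constant is instead given by a Pick matrix built on the sampling zeros, and it is strictly smaller if and only if $n\ge3$.

## 1. Introduction

### 1.1. Motivation

Building on the intelligent PID controllers of Fliess and Join [2], Fraile, Marchi and Tabuada [1] stabilize an unknown plant $y^{(n)}=\alpha(z)+\beta(z)u$ with the update
$$u(k+1)=u(k)+\gamma\big(K\widehat z(k)-\widehat z_{n+1}(k)\big).\tag{1.1}$$
The hats denote estimates of the output derivatives, computed from a few samples. This law is linear in the data and makes no attempt to learn $\beta$. Fast sampling takes the place of a model.

Tracking is proposed in [1] as an application. However, the input needed to follow a moving reference is not constant, and the single integrator in (1.1) lags behind it. Even for $y^{(n)}=bu$, a sinusoidal reference leaves an error of order $T$. One can add integrators, resonators, longer windows or time-varying gains while keeping the law linear. We ask where this ends: *how much accuracy can a given sampling rate buy for a linear law that does not know the control gain?*

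### 1.2. Contribution

We answer this question for analytic plants and references, including the constant in the exponent. Put
$$\theta=\frac{\sqrt{\overline\beta}-\sqrt{\underline\beta}}{\sqrt{\overline\beta}+\sqrt{\underline\beta}},\qquad g_1=\log\frac1\theta .$$
Let $\mathcal E(T)$ be the infimum, over linear controllers, of the worst value of $\limsup_k|y(kT)|$, where $y$ is the tracking error. The worst case is taken over any bounded family of plants and any compact set of initial states that include the test plants of Section 3. Let $\mathcal E_{\rm TI}(T)$ be the same infimum over internally stabilizing time-invariant controllers. Theorems 8.1 and 8.2 give
$$\lim_{T\to0}\sqrt T\log\frac1{\mathcal E(T)}=\sqrt{2\pi ag_1},\qquad \lim_{T\to0}\sqrt T\log\frac1{\mathcal E_{\rm TI}(T)}=\sqrt{2\pi ag_n}.$$
The constant $g_n$ is defined by an explicit matrix of size $\lceil n/2\rceil$. It equals $g_1$ for $n\le2$ and is strictly smaller for $n\ge3$.

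Three conclusions follow.

1. Nonlinearity of the plant and state dependence of the gain do not affect the exponent. The lower bounds already hold for integrator chains with constant gain.
2. Relative degree affects the exponent only through the sampling zeros, and a periodic controller removes this loss.
3. On those same integrator chains, a nonlinear controller that estimates the gain once has error $e^{-(a-o(1))/T}$ (Proposition 8.3). For these plants, the square root is the price of linearity.

The results are asymptotic and concern the sampling instants. Between samples, a held input cannot in general do better than order $T^{n+1}$, and our controllers attain that order. Unlike [1], we assume that $\underline\beta$, $\overline\beta$ and $a$ are known. With measurement noise, our bound has an additional term of the same form as in [1].

### 1.3. Related work

Sampled-data accuracy has mainly been studied through fixed powers of $T$. Examples are the $O(T^2)$ and $O(T^3)$ boundary layers of [3, 4], higher-order sliding modes [5], and the recent third-order controller with a matching lower bound in [6]. Those works assume only finite smoothness and do not address the limit under analyticity. Exact stability conditions for sampled intelligent controllers on first-order linear plants are given in [7]. The closest stability analysis is [8], which shows how sampling zeros [9] and gain uncertainty constrain discrete-time disturbance observers of fixed order on linear plants.

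The closest quantitative trade-off comes from online optimization. There, exact tracking of a polynomial drift with $m$ integrators limits the convergence factor to $\theta^{1/m}$ [10]. That result concerns a static quadratic problem and a finite-dimensional class of signals. We are not aware of an earlier determination of either limit above.

Several of our tools are classical. The conformal reduction of a gain margin problem to interpolation is due to Tannenbaum [11]. That periodic compensation can enlarge gain margins was shown in [12]. Letting the filter order grow with the sampling rate is familiar from sigma-delta modulation [13], and root-exponential estimates for products of rational factors go back to Newman [14]. Section 4 uses Neishtadt's method of iterating on shrinking complex domains [15].

## 2. Notation

### 2.1. Miscellanea

We write $\mathbb D$ for the open unit disc, $\mathcal I=[\underline\beta,\overline\beta]$, and $\Sigma_a=\{t\in\mathbb C:|\operatorname{Im}t|<a\}$. The sample of a signal $x$ at time $kT$ is $x(k)$, and $[x]=\limsup_k\|x(k)\|$. Closed-loop sequences are zero for $k<0$. The symbol $\zeta$ denotes both the unit delay and a complex variable. We set
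$$D=\frac{1-\zeta}{T},\qquad s=\frac{1+\zeta}{1-\zeta}.$$

Let $\mathcal A$ be the Banach algebra of real causal filters $(Fx)(k)=\sum_{j\ge0}F_{k,j}\,x(k-j)$, $k\in\mathbb Z$, with finite norm
$$\|F\|=\sum_{j\ge0}(1+j)^2\sup_k|F_{k,j}|.$$
Time-invariant filters are identified with power series in $\zeta$.

Let $\mathcal H$ consist of the functions that are holomorphic in $\mathbb D$ with real Taylor coefficients, continuous on $\overline{\mathbb D}$, and $C^3$ on the circle. The Cauchy–Schwarz inequality and Parseval's identity give $\|F\|\le C\|F\|_{C^3}$, so $\mathcal H\subset\mathcal A$. An element of $\mathcal H$ without zeros in $\overline{\mathbb D}$ is invertible in $\mathcal H$.

### 2.2. Big O notation

Positive constants $c$, $C$ and those implicit in $O(\cdot)$ are independent of time and of $T$, for sufficiently small $T$. They may depend on the design, on the set of initial states, and on the bounds in the assumptions below.

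## 3. Models

We consider the tracking error dynamics
$$\dot z=Az+B\big(\alpha(t,z)+\beta(t,z)u\big),\qquad y=z_1,\tag{3.1}$$
where $(A,B)$ is a chain of $n$ integrators. The input equals $u(k)$ on $[kT,(k+1)T)$. The unknown real functions $\alpha$ and $\beta$ satisfy two assumptions.

**(A1)** They are $C^2$, their derivatives of order at most two are bounded on $\mathbb R\times\mathcal Z$ for each compact $\mathcal Z\subset\mathbb R^n$, and $\beta$ takes values in $\mathcal I$.

**(A2)** The functions $\alpha$, $\beta$ and $1/\beta$ have bounded holomorphic extensions to $\Sigma_a\times\mathcal O$, where $\mathcal O$ is a ball about the origin of $\mathbb C^n$.

A family of plants is *bounded* if these bounds and the ball $\mathcal O$ can be chosen in common.

For example, take a plant of [1] with entire nonlinearities and gain in $\mathcal I$, and a trigonometric polynomial as reference. Then (A2) holds on every strip on which the gain, evaluated along the reference, stays away from zero.

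Repeated integration gives, for $i\le n$,
$$D^iy(k)=\int_{[0,1]^i}y^{(i)}\big(kT-T(\tau_1+\dots+\tau_i)\big)\,d\tau.\tag{3.2}$$
Hence, if $y^{(n)}$ is obtained by holding a sequence $v$, then $D^ny=Wv$, where
$$W(\zeta)=\sum_{j=1}^nw_j\zeta^j,\qquad w_j=\operatorname{vol}\{\tau\in[0,1]^n:j-1\le\tau_1+\dots+\tau_n<j\}.$$
The polynomial $n!\,W/\zeta$ is the Euler–Frobenius polynomial. Its roots, the sampling zeros, are simple, negative and invariant under inversion; see [9] and [8, Lemma 2]. Thus $W$ has $\lceil n/2\rceil$ zeros $\zeta_1=0,\zeta_2,\dots$ in $\mathbb D$. It also vanishes at $-1$ when $n$ is even.

**Test plants.** Let $\mathcal R$ be the set of holomorphic functions $r$ on $\Sigma_a$, real on $\mathbb R$, with $|r^{(i)}|\le1$ for $0\le i\le n$. A test plant has $\alpha=r^{(n)}(t)$, $\beta=b$ and $z(0)=(r(0),\dots,r^{(n-1)}(0))$, with $r\in\mathcal R$ and $b\in\mathcal I$. These plants form a bounded family, and their samples satisfy
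$$y=r+b\,T^nW(1-\zeta)^{-n}u.\tag{3.3}$$

**Controllers.** A *linear controller* is any law
$$u(k)=u^0(k)+\sum_{j=0}^kc_{k,j}\,y(j),\tag{3.4}$$
whose coefficients and prescribed signal $u^0$ may depend on $T$ but not on the plant. This includes (1.1), with any linear estimator and any start-up inputs.

We call a linear controller *time-invariant* if, after a finite start-up, it obeys an internally stabilizing recursion $Y_0(\zeta)u=-X_0(\zeta)y$. Here $X_0$ and $Y_0$ are real polynomials, and internal stability means that
$$\Delta_b=(1-\zeta)^nY_0+bT^nWX_0\tag{3.5}$$
has no zeros in $\overline{\mathbb D}$ for any $b\in\mathcal I$.

## 4. Approximate models

Samples of the ideal continuous input $-\alpha(t,0)/\beta(t,0)$ do not keep the sampled output at zero. The next result corrects them, up to an exponentially small defect, while losing almost none of the strip. The corrected input is used only in the analysis.

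**Proposition 4.1.** *Let $0<a_0<a$. For small $T$ there are functions $U$ and $Z$, holomorphic on a strip containing $\overline\Sigma_{a_0}$ and real on $\mathbb R$, such that*
$$Z_1=0,\qquad Z=O(T),\qquad U=-\alpha(t,0)/\beta(t,0)+O(T).$$
*For real $t$, the solution of (3.1) that starts from $Z(t)$ at time $t$ under the constant input $U(t)$ is within $e^{-c/T}$ of $Z(t+T)$ at time $t+T$. Its output is $O(T^{n+1})$ in between.*

*Proof.* Fix $a_1\in(a_0,a)$. Use the time $t+\tau T$ and substitute
$$z=\Lambda\xi,\qquad\Lambda=\operatorname{diag}(T^n,\dots,T),\qquad u=\frac{v-\alpha(t,0)}{\beta(t,0)}.$$
By (A2) and Cauchy's estimates, $d\xi/d\tau=A\xi+Bv+O(T)$, uniformly for $t\in\Sigma_{a_1}$ and bounded complex $(\xi,v)$. The time-one map is therefore
$$\xi^+=\xi+H(A\xi+Bv)+TG(t,\xi,v),\qquad H=\int_0^1e^{A\tau}d\tau .$$
Here $H$ is invertible, and $G$ is holomorphic and uniformly bounded for $t\in\Sigma_{a_1}$ and $\|(\xi,v)\|<2$.

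Impose $\xi_1=0$ and write $x=(\xi_2,\dots,\xi_n,v)$. Then $\xi=A^\top x$, $v=B^\top x$ and $A\xi+Bv=x$. For a function $x(t)$, the defect $\xi^+-\xi(t+T)$ equals $H(x-\mathcal Fx)(t)$, where
$$(\mathcal Fx)(t)=H^{-1}\Big(A^\top\big(x(t+T)-x(t)\big)-TG\big(t,A^\top x(t),B^\top x(t)\big)\Big).$$

Let $\|\cdot\|_\rho$ be the supremum norm on $\Sigma_\rho$, with $\rho\le a_1$. For holomorphic $x,x'$ of norm at most one, Cauchy's estimates give
$$\|\mathcal Fx-\mathcal Fx'\|_{\rho-LT}\le C(L^{-1}+T)\|x-x'\|_\rho\le\tfrac12\|x-x'\|_\rho$$
for a large fixed $L$ and small $T$. Starting from $x_0=0$, the iterates $x_{j+1}=\mathcal Fx_j$ thus satisfy
$$\|x_{j+1}-x_j\|_{a_1-jLT}\le CT2^{-j},$$
and they remain $O(T)$. Stop at $j=\lfloor(a_1-a_0)/(2LT)\rfloor$ and undo the substitution to obtain $Z$ and $U$. Finally, $\xi=O(T)$ throughout the step, so $z_1=O(T^{n+1})$. ∎

## 5. A data-driven tracking design methodology

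Fix $K$ such that $A_K=A+BK$ is Hurwitz. As in [1], the feedback linearizing input is
$$\overline u(t,z)=\frac{Kz-\alpha(t,z)}{\beta(t,z)},$$
and the controller is driven by an estimate $\widehat e$ of $Kz-y^{(n)}$. We replace the integrator in (1.1) by
$$YM_Tu=X\widehat e,\qquad M_T=(1-\zeta)^8Q_T.\tag{5.1}$$

The filter $Q_T$ is a bank of $O(T^{-1/2})$ notches that nearly annihilates every bounded analytic signal, and in particular $U$. Although its order diverges, we arrange that $M_T$ converges in $\mathcal A$ to
$$M=(1-\zeta)^8e^{-gs}.$$
A larger $g$ gives better accuracy but makes the loop harder to stabilize.

The filters $X$ and $Y$ do not depend on $T$. We call $(X,Y)\in\mathcal A^2$ *$g$-admissible* if
$$YM+bXW\ \text{ is invertible in }\mathcal A\text{ for every }b\in\mathcal I.\tag{5.2}$$
The design problem is to find admissible pairs with $g$ as large as possible.

## 6. State estimation

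We use backward differences. Set $\widehat e(k)=0$ for $k<n$, and
$$\widehat e(k)=K\big(y,Dy,\dots,D^{n-1}y\big)^\top(k)-D^ny(k),\qquad k\ge n.\tag{6.1}$$
The input changes within the estimation window, so $D^ny$ measures a weighted average of past values of $y^{(n)}$. The following lemma retains this effect.

**Lemma 6.1.** *On $[(k-n)T,kT]$, let $z$ be right-continuous, satisfy $\dot z=A_Kz+Bv$ between sampling instants, and jump by at most $\nu$ at them. Suppose that $\|z\|,|v|\le m$, and that $|v(t)-v(j)|\le\sigma$ on the $j$th sampling interval. If $y(j)=z_1(jT)$, then*
$$\widehat e(k)=-(Wv)(k)+O(\sigma+Tm+\nu T^{-n}).$$

*Proof.* Suppose first that there are no jumps. The state varies by $O(Tm)$ over the window. By (3.2), $D^iy(k)=z_{i+1}(k)+O(Tm)$ for $i<n$, and
$$D^ny(k)=Kz(k)+(Wv)(k)+O(\sigma+Tm).$$
Substitution in (6.1) gives the claim.

In general, subtract from $z$ the free motions of $\dot z=Az$ generated by the jumps. The result is continuous and satisfies the same equation, with $z$ and $v$ changed by $O(\nu)$. This changes $\widehat e(k)$ by $O(\nu T^{-n})$. ∎

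## 7. Controller design

### 7.1. The internal model

**Lemma 7.1.** *Let $g,a_0>0$ and $0<\lambda<\sqrt{2\pi a_0g}$. There are real rational filters $Q_T$, of degree $O(T^{-1/2})$ and without poles in $\overline{\mathbb D}$, with the following properties.*

1. *As $T\to0$, $(1-\zeta)^7Q_T$ converges in $\mathcal A$ to $(1-\zeta)^7e^{-gs}$, which belongs to $\mathcal H$.*
2. *If $U$ is holomorphic near $\overline\Sigma_{a_0}$ and bounded on it, its two-sided sample sequence satisfies*
$$\sup_k|(Q_TU)(k)|\le Ce^{-\lambda/\sqrt T}\sup_{\overline\Sigma_{a_0}}|U|.$$

*Proof.* **Construction.** Choose $0<a_2<a_3<a_0$ with $\lambda^2<2\pi a_2g$. The tent function $f(x)=(\lambda-2a_2|x|)_+$ has integral $\lambda^2/(2a_2)<\pi g$. Hence some even, continuous, compactly supported probability density $\mu$ satisfies $\pi g\mu>f$ on the support of $f$.

The probability densities
$$\kappa_\eta(x)=\frac1{2\pi\eta}\log\Big(1+\frac{\eta^2}{x^2}\Big)$$
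form an approximate identity. For small $\eta$ and large $L$, we therefore have $\pi g\min(\kappa_\eta,L)*\mu>f$ on the support of $f$. The truncated kernel is bounded and uniformly continuous, so the inequality persists when $\mu$ is replaced by a sufficiently close symmetric empirical measure. This gives a symmetric list $x_1,\dots,x_q$ with
$$\frac{\pi g}{q}\sum_{j=1}^q\kappa_\eta(x-x_j)\ge f(x)\qquad(x\in\mathbb R).$$
Define
$$R(\xi)=\prod_{j=1}^q\frac{1-ix_j\xi}{1-ix_j\xi+\eta\xi},\qquad m=1+\Big\lceil\frac g{q\eta\sqrt T}\Big\rceil,\qquad Q_T=R(\sqrt T\,s)^m.$$
The function $R$ is real rational and proper, with poles in the open left half-plane. It satisfies $|R|\le1$ on the closed right half-plane, and $R(\xi)=1-q\eta\xi+O(\xi^2)$ near zero.

**Property 1.** We have $Q_T\to e^{-gs}$ locally uniformly in $s\in\mathbb C$. Since $m\sqrt T$ is bounded, the first three $s$-derivatives of $Q_T$ are uniformly bounded for $\operatorname{Re}s\ge0$. Its $j$th $\zeta$-derivative is thus $O(|1-\zeta|^{-2j})$ for $j\le3$.

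It follows that the derivatives of $(1-\zeta)^7Q_T$ of order at most three are $O(|1-\zeta|)$. They also converge uniformly away from $\zeta=1$. This proves convergence in $C^3$ on the circle, and hence in $\mathcal A$.

**Property 2.** At $\zeta=e^{-i\omega}$ we have $\sqrt T\,s=1/(ix)$, where $x=\tan(\omega/2)/\sqrt T$. At this point
$$-\log|R|=\pi\eta\sum_j\kappa_\eta(x-x_j),$$
so $|R|^{m-1}\le e^{-f(x)/\sqrt T}$. Moreover, $|R'(\xi)|\le C/(1+|\xi|^2)$ on the imaginary axis, which gives $|dR(\sqrt Ts)/d\omega|\le C/\sqrt T$. Consequently
$$|Q_T(e^{-i\omega})|+T|Q_T'(e^{-i\omega})|\le C|R|^{m-1}\le C\exp\Big(-\frac\lambda{\sqrt T}+\frac{a_3|\omega|}T\Big).\tag{7.1}$$
For $|\omega|\le\lambda\sqrt T/a_3$, the last step uses $2a_2\tan(|\omega|/2)\le a_3|\omega|$. For all other real $\omega$ it uses $|R|\le1$.

The Poisson formula for the strip gives $U=P*V$ on $\mathbb R$, where $V(t)=\frac12\big(U(t+ia_0)+U(t-ia_0)\big)$ and $P$ has Fourier transform $\operatorname{sech}(a_0\xi)$. Applying $Q_T$ replaces $P$ by a kernel $P_T$ with transform
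$$\widehat P_T(\xi)=Q_T(e^{-i\xi T})\operatorname{sech}(a_0\xi).$$
Since $a_3<a_0$, inequality (7.1) yields
$$\|P_T\|_{L^1}\le C\big(\|\widehat P_T\|_{L^2}+\|\widehat P_T'\|_{L^2}\big)\le Ce^{-\lambda/\sqrt T}.$$
This proves the claim. ∎

### 7.2. Time-invariant filters

Put $s_i=s(\zeta_i)\in(0,1]$. Define $g_n$ as the largest $g\ge0$ for which
$$\left(\frac{1-\theta^2e^{g(s_i+s_j)}}{s_i+s_j}\right)_{1\le i,j\le\lceil n/2\rceil}\succeq0.\tag{7.2}$$
By Pick's theorem [16, Chapter I], (7.2) holds if and only if some holomorphic $h:\mathbb D\to\overline{\mathbb D}$ satisfies $h(\zeta_i)=\theta e^{gs_i}$ for all $i$. If the matrix is also singular, that solution is unique and is a finite Blaschke product.

The matrix is positive definite at $g=0$, so $g_n>0$. Its first diagonal entry gives $g_n\le\log(1/\theta)$, with equality for $n\le2$. For $n\ge3$, that entry vanishes at $g=\log(1/\theta)$ while the rest of its row does not. Hence $g_n<g_1$.

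We will use the Joukowski map
$$F(w)=\gamma_0\frac{(\theta-w)(1-\theta w)}w,\qquad\gamma_0=\frac1{\underline\beta(1+\theta)^2}.$$
It maps $\mathbb D$ conformally onto the Riemann sphere minus $[-1/\underline\beta,-1/\overline\beta]$, and $F(\theta)=0$. For $b\in\mathcal I$,
$$w\big(1+bF(w)\big)=b\gamma_0\theta\,(1-2x_bw+w^2),\qquad x_b=\frac{1+\theta^2-(b\gamma_0)^{-1}}{2\theta}\in[-1,1].\tag{7.3}$$

**Lemma 7.2.** *For $0<g<g_n$ there is a $g$-admissible pair in $\mathcal H^2$.*

*Proof.* Multiply an interpolant for $g_n$ by $e^{-(g_n-g)s}$. The product is an interpolant for $g$ with radial limit zero at $1$, so it is not a finite Blaschke product. The Pick matrix for $g$ is therefore positive definite.

The target values can then be enlarged slightly, which gives an interpolant $h_0$ with $\sup|h_0|<1$. By symmetrization we take it to have real coefficients.

Choose $\mu<1$ larger than both $\theta$ and $\sup|h_0|$. Let $\tau$ be a real Möbius automorphism of $\mu\mathbb D$ with $\tau(\theta)=0$. For $0<\rho<1$, set
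$$h_\rho(\zeta)=\Big(\frac{\rho(1-\zeta)}{1-\rho\zeta}\Big)^8\,\tau^{-1}\Big(\frac{\rho(1+\zeta)}{1+\rho\zeta}\,\tau\big(h_0(\rho\zeta)\big)\Big).$$
This function is holomorphic near $\overline{\mathbb D}$ and bounded there by $\mu$. As $\rho\to1$, we have $h_\rho(\zeta_i)\to\theta e^{gs_i}$ and $h_\rho(-1)\to\theta$. For $\rho$ close to one, adding $(1-\zeta)^8$ times a small Lagrange polynomial makes these values exact. Call the result $h$; it satisfies $\max_{\overline{\mathbb D}}|h|<1$.

Now $\phi=he^{-gs}\in\mathcal H$ equals $\theta$ at every zero of $W$ in $\overline{\mathbb D}$, and is holomorphic near those zeros. Thus
$$Y=\frac h{(1-\zeta)^8},\qquad X=\gamma_0\frac{(\theta-\phi)(1-\theta\phi)}W$$
belong to $\mathcal H$. By (7.3),
$$YM+bXW=b\gamma_0\theta(1-2x_b\phi+\phi^2).$$
The roots of the quadratic lie on the unit circle, whereas $|\phi|<1$. Hence this function has no zeros in $\overline{\mathbb D}$. ∎

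### 7.3. Periodic filters

To remove the effect of the sampling zeros, we invert $W$ by forward recursion and restart this unstable recursion periodically. During $n-1$ samples of each period, the controller runs its internal model without feedback. This supplies the initial values for the restart without knowledge of $b$.

**Lemma 7.3.** *For every $n$ and $0<g<g_1$ there is a periodic $g$-admissible pair.*

*Proof.* By Lemma 7.2 we may assume $n\ge3$. That lemma, applied with relative degree one, gives $X_1,Y_1\in\mathcal H$ such that
$$\chi^1_b=Y_1M+bX_1\zeta$$
is invertible for all $b\in\mathcal I$. Let the real polynomial $\Xi$ interpolate $1/M$ at the zeros of $W$ in $\overline{\mathbb D}$. Then $\Theta=(1-\Xi M)/W$ belongs to $\mathcal H$.

For $N>2n$, let $\Pi$ be multiplication by the indicator of the times $k\equiv0,\dots,n-2\pmod N$. Write $W=\zeta V$, where $\deg V=n-1$ and $V(0)\ne0$. The filter
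$$E=\Pi+(1-\Pi)V$$
is block diagonal over periods, with invertible triangular blocks. Hence $E^{-1}\in\mathcal A$. Since conjugation by $\zeta$ preserves $\mathcal A$, the filter
$$G=\zeta E^{-1}\big(\Pi\Theta+(1-\Pi)\zeta^{-1}\big)$$
also belongs to $\mathcal A$. It satisfies $GW=\zeta-\zeta E^{-1}\Pi\,\Xi M$.

Define
$$Y=\Pi\,\Xi+(1-\Pi)Y_1,\qquad X=(1-\Pi)X_1G.$$
Put $\mathcal N=(1-\Pi)X_1\zeta E^{-1}\Pi$ and $\psi_b=\Xi M/\chi_b^1$. Direct multiplication gives
$$YM+bXW=(1-b\mathcal N)\,\big(1+\Pi\psi_b(1-\Pi)\big)\,\big(1-\Pi+\Pi\psi_b\Pi\big)\,\chi_b^1 .$$
The first two factors are invertible because $\mathcal N$ and $\Pi\psi_b(1-\Pi)$ have square zero. The last is invertible by construction.

The third factor involves only lags $j\le n-2$ and $j\ge N-n+2$. Its short-lag part is block diagonal, with identity blocks and triangular Toeplitz blocks of size $n-1$. The latter have diagonal $\psi_b(0)\ne0$. This part therefore has an inverse bounded independently of $N$ and $b$.

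The long-lag part has norm at most $\sum_{j\ge N-n+2}(1+j)^2|\psi_{b,j}|$. This tends to zero as $N\to\infty$, uniformly in $b$, because $\{\psi_b:b\in\mathcal I\}$ is compact in $\mathcal A$. The third factor is thus invertible for large $N$. ∎

## 8. Main results

### 8.1. The noise-free scenario

Throughout this section $n\ge1$, $a>0$ and $0<\underline\beta<\overline\beta$ are fixed. The proofs are in the Appendix.

**Theorem 8.1.** *Let $0<\lambda<\sqrt{2\pi ag_1}$. There are linear controllers of the form (5.1), of order $O(T^{-1/2})$ and with a period in samples that is independent of $T$, with the following property. For every bounded family of plants satisfying (A1)–(A2) and every compact set $\mathcal S$ of initial states, there are $T^*,C>0$ such that, for $0<T\le T^*$, all closed-loop solutions from $\mathcal S$ exist for $t\ge0$ and satisfy*
$$|u(k)|\le C,\qquad\|z(t)-e^{A_Kt}z(0)\|\le CT,\qquad\limsup_{t\to\infty}|y(t)|\le CT^{n+1},$$
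$$\limsup_{k\to\infty}|y(kT)|\le e^{-\lambda/\sqrt T}.$$
*If $\lambda<\sqrt{2\pi ag_n}$, the controllers can be chosen time-invariant.*

Neither threshold can be increased.

**Theorem 8.2.**

*(a) Let $\lambda>\sqrt{2\pi ag_1}$. For all sufficiently small $T$, every linear controller (3.4) has $\limsup_k|y(kT)|>e^{-\lambda/\sqrt T}$ on some test plant.*

*(b) If $\lambda>\sqrt{2\pi ag_n}$, the same conclusion holds for every controller that is time-invariant in the sense of Section 3.*

For example, a gain known within a factor of four gives $\theta=1/3$ and $g_1=g_2=\log3\approx1.10$. For $n=3$ the nodes in (7.2) are $1$ and $1/\sqrt3$, and $g_3\approx0.71$.

Part (a) allows an arbitrary prescribed probing signal $u^0$, so excitation alone does not help. Using the response to that excitation nonlinearly does help.

**Proposition 8.3.** *For small $T$ there is a causal nonlinear controller that achieves $\limsup_k|y(kT)|\le CT^{-1/2}e^{-a/T}$ on every test plant.*

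### 8.2. The noisy scenario

The growth of the controller's order does not worsen the noise term $\overline d\,T^{-n}$ that appears in [1].

**Theorem 8.4.** *In the setting of Theorem 8.1, let the controller receive $y(k)+d(k)$, where $|d(k)|\le\overline d$. There are $c,C,T^*>0$ such that, if $0<T\le T^*$ and $\overline d\le cT^n$, the state and input are bounded uniformly in $T$ and*
$$\limsup_{k\to\infty}|y(kT)|\le e^{-\lambda/\sqrt T}+C\,\overline d\,T^{-n}.$$

## 9. Conclusions

For analytic feedback linearizable plants, the best accuracy exponent of linear data-driven tracking depends only on the width of the strip and on the gain ratio. Sampling zeros lower it for time-invariant controllers when $n\ge3$, and periodic controllers recover the loss.

We have not determined whether nonlinear controllers achieve exponential accuracy on the whole class (A1)–(A2), since Proposition 8.3 covers only the test plants. Nor do we claim that the noise term in Theorem 8.4 is optimal.

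## Appendix

### Proof of Theorem 8.1

**The controller.** Choose $g<g_1$, $a_0<a$ and $\lambda_1$ with $\lambda<\lambda_1<\sqrt{2\pi a_0g}$. Take $Q_T$ from Lemma 7.1 with exponent $\lambda_1$, and $(X,Y)$ from Lemma 7.3. In the time-invariant case, choose $g<g_n$ and use Lemma 7.2.

Invertibility is an open condition and $\mathcal I$ is compact. We may therefore truncate $X$ and $Y$ to finitely many lags without losing (5.2). For the same reason,
$$\chi_b=YM_T+bXW$$
has an inverse bounded in $\mathcal A$, uniformly for $b\in\mathcal I$ and small $T$. Since $W$ is strictly causal, the lag-zero coefficients of $YM_T$ are nonzero. Thus (5.1) determines $u(k)$ recursively, and $u(k)=0$ for $k<n$.

In the time-invariant case we must also check (3.5). Let $p$ be the characteristic polynomial of $A_K$, so that $\widehat e=-p(D)y$ after start-up. Up to the denominator of $Q_T$, which has no zeros in $\overline{\mathbb D}$,
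$$\Delta_b=T^np(D)\Big(\chi_b-T\,Y(1-\zeta)^7Q_T\,\frac{D\,(p(D)-D^n)}{p(D)}\Big).$$
On $\overline{\mathbb D}$ we have $\operatorname{Re}D\ge0$, so $p(D)\ne0$ and the last fraction is bounded. Hence $\Delta_b$ has no zeros there for small $T$.

**Freezing the gain.** Write $\beta(k)=\beta(kT,z(kT))$. Suppose that sequences $\eta$ and $f$ satisfy
$$YM_T\eta+XW(\beta\eta)=f.\tag{A.1}$$
For every constant $b\in\mathcal I$ we then have $\eta=\chi_b^{-1}f+\chi_b^{-1}XW((b-\beta)\eta)$. Evaluate this identity at time $k$ with $b=\beta(k)$. If the increments of $\beta$ up to that time are $O(T)$, the weights in the norm of $\mathcal A$ give
$$|\eta(k)|\le\big|(\chi_{\beta(k)}^{-1}f)(k)\big|+CT\max_{j<k}|\eta(j)|.\tag{A.2}$$
The same weights make the contribution of large lags uniformly small. For bounded sequences it follows that
$$[\eta]\le C[f]+CT[\eta].\tag{A.3}$$

**Boundedness.** Let $\mathcal Z$ be a closed ball containing every point within distance one of the trajectories $e^{A_Kt}z(0)$, $t\ge0$, $z(0)\in\mathcal S$. Put $\overline u(k)=\overline u(kT,z(kT))$ and $\eta=u-\overline u$. The plant becomes
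$$\dot z=A_Kz+Bv,\qquad v=\beta(t,z)\big(u-\overline u(t,z)\big).\tag{A.4}$$
With $\delta=\widehat e+W(\beta\eta)$, equation (A.1) holds for
$$f=X\delta-Y(1-\zeta)^7Q_T\,(1-\zeta)\overline u.$$

We argue by induction on $k$. Suppose that $z(t)\in\mathcal Z$ up to time $kT$ and that $|\eta(j)|\le\overline\eta$ for $j<k$, where $\overline\eta$ is chosen below. The increments of $\beta(j)$ and $\overline u(j)$ are then $O(T)$ for $1\le j\le k$. Lemma 6.1 gives $\delta(j)=O(T)$ for $n\le j\le k$.

The remaining inputs to $f$ are the initial jump $\overline u(0)$ and the values $\delta(j)$ for $j<n$. They are bounded independently of $\overline\eta$, because $u=0$ during start-up. Hence (A.2) gives
$$|\eta(k)|\le C_1(1+k)^{-2}+C_2T,\tag{A.5}$$
where only $C_2$ depends on $\overline\eta$. Choose $\overline\eta=C_1+1$ and then require $C_2T\le1$.

For $t\le(k+1)T$, and as long as $z(t)\in\mathcal Z$, the bounds (A.5) imply
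$$|v(t)|\le C(1+t/T)^{-2}+CT.$$
Variation of constants in (A.4) now gives $\|z(t)-e^{A_Kt}z(0)\|\le CT$. For small $T$ the state therefore cannot reach the boundary of $\mathcal Z$. This closes the induction and proves global existence and the first two estimates.

**Asymptotic accuracy.** Take $U$ and $Z$ from Proposition 4.1, and write $\nu=e^{-c/T}$ for its defect. On each sampling interval, let $z^*$ be the solution from $Z(kT)$ under the input $U(kT)$. Define
$$\tilde z=z-z^*,\qquad w=\overline u(t,z)-\overline u(t,z^*),\qquad\tilde\eta(k)=u(k)-U(kT)-w(k).$$
Let $m(k)=\|\tilde z(k)\|+|\tilde\eta(k)|$. This sequence is bounded.

On the $k$th interval, $\dot{\tilde z}=A_K\tilde z+B\tilde v$, where
$$\tilde v=\beta(t,z)\big(\tilde\eta(k)+w(k)-w(t)\big)+\big(\beta(t,z)-\beta(t,z^*)\big)\big(U(kT)-\overline u(t,z^*)\big).$$
The last factor is $O(T)$ by Proposition 4.1. Also $w=\Gamma(t)\tilde z$, where
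$$\Gamma(t)=\int_0^1\partial_z\overline u(t,z^*+\tau\tilde z)\,d\tau$$
is bounded together with its time derivative, by (A1). Gronwall's inequality shows that $\tilde z$, $\dot{\tilde z}$ and $\dot w$ are $O(m(k))$ on the interval. Therefore
$$\tilde v=\beta(k)\tilde\eta(k)+O(Tm(k)).$$
At sampling instants, $\tilde z$ and $w$ jump by $O(\nu)$. Since $A_K$ is Hurwitz, we obtain
$$[(1-\zeta)w]\le C\big(T[m]+\nu\big),\qquad[\tilde z]\le C\big([\tilde\eta]+T[m]+\nu/T\big).\tag{A.6}$$

Because $Z_1=0$, we have $\tilde z_1(k)=y(k)$. Lemma 6.1 can thus be applied to $\tilde z$. For $\tilde\delta=\widehat e+W(\beta\tilde\eta)$, it gives
$$[\tilde\delta]\le C\big(T[m]+\nu T^{-n}\big).\tag{A.7}$$

The sequence $\tilde\eta$ satisfies (A.1) with
$$f=X\tilde\delta-Y(1-\zeta)^7Q_T\,(1-\zeta)w-YM_TU,$$
where the samples of $U$ are set to zero for $k<0$. For fixed $T$ this truncation does not affect $[M_TU]$, since the coefficients of $M_T$ are summable. Lemma 7.1 therefore gives $[M_TU]\le Ce^{-\lambda_1/\sqrt T}$.

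Combining this with (A.3), (A.6) and (A.7), we find
$$[m]\le C\big(T[m]+\nu T^{-n}+e^{-\lambda_1/\sqrt T}\big).$$
For small $T$ it follows that $[y]\le[m]\le e^{-\lambda/\sqrt T}$. Between samples, $y=z_1^*+O(m(k))$ and $z_1^*=O(T^{n+1})$, which gives the remaining estimate. Every constant depends on the plant only through the bounds in (A1)–(A2). ∎

### Proof of Theorem 8.2(a)

We use three classical facts. Let $P$ be a real polynomial of degree at most $L$.

- *Chebyshev's inequality* [17]: $|P(0)|\le\theta^{-L}\max_{\mathcal I}|P|$.
- *Remez's inequality* [17]: if $|P|\le1$ on a subset of $\mathcal I$ of relative measure $1-\delta>0$, then $\max_{\mathcal I}|P|\le\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)^L$.
- *Szegő's theorem* [18]: for a positive continuous symbol $f$, the $J$th root of the $J\times J$ Toeplitz determinant tends to $\exp\big(\frac1{2\pi}\int_{-\pi}^\pi\log f\big)$.

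Choose $\sigma>a$ with $\sqrt{2\pi\sigma g_1}<\lambda$. Suppose that a controller has $[y]\le\varepsilon$ on every test plant, where $\varepsilon>0$. By subtracting the response to $r=0$, we may set $u^0=0$ at the cost of replacing $\varepsilon$ by $2\varepsilon$.

**A family of references.** Let $N$ be a positive integer with $h=NT\le1$, and put $\psi(t)=\operatorname{sech}(\pi t/(2\sigma))$. This function and its derivatives decay exponentially on $\Sigma_a$. Hence there is $c_0>0$, independent of $h$, such that
$$r_x(t)=c_0h\sum_{j\ge0}x_j\psi(t-jh)\in\mathcal R\qquad\text{for all }x\in[-1,1]^{\mathbb N}.$$
The corresponding output at time $ih$ is an absolutely convergent sum $\sum_j\ell_{ij}(b)x_j$.

Fix $b$. As $i_0$ varies, the closed sets
$$\Big\{x:\Big|\sum_j\ell_{ij}(b)x_j\Big|\le3\varepsilon\ \text{ for all }i\ge i_0\Big\}$$
cover the compact product space $[-1,1]^{\mathbb N}$. By Baire's theorem, one of them contains a cylinder in which all sufficiently late coordinates are free. Comparing points of this cylinder with opposite tails shows that, for some $m$, the gain $b$ belongs to
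$$\mathcal I_m=\Big\{b\in\mathcal I:\sum_{j\ge m}|\ell_{ij}(b)|\le3\varepsilon\ \text{ for all }i\ge m\Big\}.$$
The sets $\mathcal I_m$ are closed and increase to $\mathcal I$. Their relative measures $1-\delta_m$ therefore tend to one.

**A determinant of low degree.** Put
$$P(b)=\det\big(\ell_{ij}(b)\big)_{m\le i,j<m+J}.$$
The row sums give $|P|\le(3\varepsilon)^J$ on $\mathcal I_m$.

Over the first $N(m+J)$ samples, (3.3) and (3.4) read $y=(I+bH)^{-1}r$, with $H$ strictly lower triangular and independent of $b$. The matrix defining $P$ is therefore $E(I+bH)^{-1}\Psi$, where $E$ selects samples and $\Psi$ contains the sampled translates of $c_0h\psi$. Since $\det(I+bH)=1$,
$$P(b)=\det\begin{pmatrix}I+bH&\Psi\\-E&0\end{pmatrix}.$$
Thus $P$ is a polynomial of degree at most $N(m+J)$. The inequalities of Chebyshev and Remez give, for large $m$,
$$|P(0)|\le(3\varepsilon)^J\Big(\frac1\theta\cdot\frac{1+\sqrt{\delta_m}}{1-\sqrt{\delta_m}}\Big)^{N(m+J)}.\tag{A.8}$$

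**Its value at zero.** At $b=0$ the controller has no effect, so $P(0)$ is the Toeplitz determinant with entries $c_0h\psi((i-j)h)$. The Fourier transform of $\psi$ is $2\sigma\operatorname{sech}(\sigma\xi)$. By Poisson summation, the symbol is
$$2\sigma c_0\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\sigma(\omega+2\pi l)}h\ \ge\ 2\sigma c_0\,e^{-\sigma|\omega|/h}.$$
Take $J$th roots in (A.8), let $J\to\infty$ using Szegő's theorem, and then let $m\to\infty$. This gives
$$3\varepsilon\ge2\sigma c_0\exp\Big(-Ng_1-\frac{\pi\sigma}{2NT}\Big).$$
With $N=\lceil\sqrt{\pi\sigma/(2g_1T)}\rceil$, we conclude that
$$3\varepsilon\ge2\sigma c_0\,\theta\,e^{-\sqrt{2\pi\sigma g_1/T}}.$$
For small $T$ this excludes $\varepsilon=e^{-\lambda/\sqrt T}$. ∎

### Proof of Theorem 8.2(b)

Choose $\sigma>a$ and $0<\lambda'<\lambda$ with $g=\lambda'^2/(2\pi\sigma)>g_n$. Suppose that, along a sequence $T\to0$, time-invariant controllers achieve error at most $e^{-\lambda/\sqrt T}$ on all test plants.

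By (3.5), the rational function
$$L_T=\frac{T^nWX_0}{(1-\zeta)^nY_0}$$
omits $[-1/\underline\beta,-1/\overline\beta]$ on $\overline{\mathbb D}$ and vanishes at every $\zeta_i$. Hence $\phi_T=F^{-1}\circ L_T$ is holomorphic near $\overline{\mathbb D}$, with $|\phi_T|<1$ and $\phi_T(\zeta_i)=\theta$. Let $S_T=(1+\underline\beta L_T)^{-1}$. Equation (7.3) gives
$$|\phi_T|\le4\underline\beta\gamma_0\theta\,|S_T|\le|S_T|.$$

For a fixed small $c_0>0$, the signals $c_0e^{-\sigma|\omega|/T}\cos(\omega t/T)$ belong to $\mathcal R$ for all real $\omega$. Their steady-state responses at gain $\underline\beta$ show that
$$|S_T(e^{i\omega})|\le C\exp\big(-\lambda/\sqrt T+\sigma|\omega|/T\big),\qquad|\omega|\le\pi.$$
For small $T$ we therefore have $|\phi_T(e^{i\omega})|\le e^{-f_T(\omega)}$, where
$$f_T(\omega)=\big(\lambda'/\sqrt T-\sigma|\omega|/T\big)_+.$$

Consequently, the bounded holomorphic function
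$$h_T(\zeta)=\phi_T(\zeta)\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\omega}+\zeta}{e^{i\omega}-\zeta}f_T(\omega)\,d\omega\Big)$$
has modulus at most one. The measures $f_T\,d\omega/(2\pi)$ have mass $g$ and concentrate at $\omega=0$. Thus $h_T(\zeta_i)\to\theta e^{gs_i}$.

Passing to the limit in the Pick matrices of $h_T$ gives (7.2) for this $g$. This contradicts $g>g_n$. ∎

### Proof of Proposition 8.3

Let $m=\lfloor a/T\rfloor\ge n$. Cauchy's estimate gives
$$|(1-\zeta)^mr|\le m!\,(T/a)^m\le\varepsilon_m,\qquad\varepsilon_m=m!/m^m=O(\sqrt m\,e^{-m}).$$
Apply $u(k)=0$ for $k<m$ and $u(m)=1$. The estimate
$$\widehat b=n!\,T^{-n}\big((1-\zeta)^my\big)(m+1)$$
satisfies $|\widehat b-b|\le n!\,T^{-n}\varepsilon_m=o(2^{-m})$.

Let $q$, of degree less than $n$, interpolate $(1-\zeta)^{-m}$ at the $n$ zeros of $W$. These zeros are simple and nonpositive, so the coefficients of $q$ are bounded independently of $m$. Also $q(0)=1$, and $(1-\zeta)^mq+WX_0=1$ for a polynomial $X_0$. From time $m+1$ onward, use
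$$\widehat b\,T^n(1-\zeta)^{m-n}q\,u=-X_0y.$$
For large $k$, equation (3.3) becomes
$$\big(1+(b/\widehat b-1)WX_0\big)y=q\,(1-\zeta)^mr.$$
The absolute values of the coefficients of $WX_0$ sum to $O(2^m)$. The perturbation of the identity on the left therefore has gain $o(1)$, and $[y]\le C\varepsilon_m$. ∎

### Proof of Theorem 8.4

Noise adds $O(\overline dT^{-n})$ to $\widehat e$, and hence to both $\delta$ and $\tilde\delta$ in the proof of Theorem 8.1. The same term is added to (A.5) and to the bound on $\|z(t)-e^{A_Kt}z(0)\|$. The induction still closes when $T$ and $\overline dT^{-n}$ are small enough. Adding this term to (A.7) gives the stated asymptotic bound. ∎
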